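# Which Runge–Kutta models can be trusted for sampled-data design? Sharp order conditions for exponential stability under measurement errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Semiglobal exponential input-to-state stability is known to pass from any consistent explicit Runge–Kutta model to the exact sampled-data model when the closed-loop vector field is Lipschitz, uniformly in the sampling period. The order of the model plays no role in that result. We ask which models remain reliable when the control law need not even be continuous. We consider static state feedback, nonuniform sampling, and stability with a locally linear gain from state-measurement errors.

For locally bounded laws that ignore the sampling period, every consistent model of a locally Lipschitz plant is reliable. For bounded laws that use the period, a method is reliable for all continuously differentiable plants if and only if its order is at least two, and no method is reliable for all Lipschitz plants. For laws of size $O(1/T)$ and plants $\dot x=g(x)+Bu$, it suffices that $g$ be a polynomial whose degree does not exceed the degree of precision of the method. This is also necessary when $B$ has full row rank. Finally, the restriction on the gain cannot be relaxed for bounded laws.

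## 1. Introduction

A digital controller for a nonlinear plant is often designed on a numerical approximation of the sampled dynamics. The designer then needs to know that stability of the approximation says something about the plant. Nešić, Teel and Kokotović (1999) showed by examples that this can fail however fast one samples.

Positive results therefore place conditions on the design. Nešić et al. (1999) and Nešić and Teel (2004) obtain practical stability from multistep consistency, or from Lyapunov functions whose regularity is uniform in the sampling period. The second route admits discontinuous laws. Vallarella and Haimovich (2019) obtain practical input-to-state stability (ISS) under measurement errors and nonuniform sampling.

The closest work is Vallarella, Cardone and Haimovich (2021), cited below as VCH. There the conclusion is semiglobal exponential ISS, with no residual error, and every explicit consistent Runge–Kutta model is covered. The key hypothesis is that the closed-loop vector field is locally Lipschitz, uniformly in the sampling period. Vallarella and Haimovich (2022) use a similar hypothesis to compare the exact model with its continuous-time limit. Such hypotheses exclude quantized feedback, deadbeat laws and saturated deadbeat laws. Under them, the Euler model is as good as any other.

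This paper asks what must be required of the *model* once all continuity requirements on the *control law* are dropped. The property to be transferred is semiglobal exponential ISS with respect to measurement errors, under nonuniform sampling and with a locally linear gain. The answer depends on how the law uses the sampling period $T$.

| Static control laws | Plants | Consistent methods that always transfer the property |
|---|---|---|
| locally bounded, independent of $T$ | all locally Lipschitz | all |
| locally bounded, uniformly in $T$ | all $C^1$ | exactly those of order at least two |
| locally bounded, uniformly in $T$ | all locally Lipschitz | none |
| locally of size $O(1/T)$ | $\dot x=g(x)+u$, $g$ polynomial of degree $d$ | exactly those with degree of precision at least $d$ |
| locally of size $O(1/T)$ | $\dot x=g(x)+u$, $g$ not polynomial | none |

Implicit methods are included. First-order methods already fail for a planar linear plant and a smooth law. The positive results do not contain those of VCH, which allow other disturbances and general gains. We prove that, for bounded laws, the restriction on the gain is unavoidable.

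Two ingredients come from earlier work. The first is the exchange of other perturbations for measurement errors, which is familiar in discrete-time and event-triggered control (Messina et al., 2005; Tabuada, 2007; Roset et al., 2008). The second is the iteration of a finite-horizon estimate, as in VCH. The order of a model has also been tied to relative degree, for the different purposes of reproducing sampling zeros (Yuz and Goodwin, 2005) and building safety filters (Taylor et al., 2022). To our knowledge, necessary and sufficient order conditions for the transfer of stability have not been given before.

Section 2 fixes the setting and Section 3 states the results. Section 4 compares an Euler design with a Heun design, and Section 5 concludes. The longer proofs are in the appendices.

## 2. Preliminaries

### 2.1. Notation

The Euclidean norm is $|\cdot|$, and $\mathcal K_\infty$ is the usual class of comparison functions. A *modulus* is a nondecreasing function $\rho\ge0$ with $\rho(T)\to0$ as $T\to0$. The set of sequences with values in $(0,T)$ is $\Phi(T)$. Given periods $\{T_i\}$ and errors $\{e_i\}$, we write
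$$t_k=\sum_{i<k}T_i,\qquad \varepsilon_k=\max_{i<k}|e_i|,\qquad t_0=\varepsilon_0=0.$$
A superscript $+$ denotes the value after one step.

### 2.2. Discrete-time models

The plant is $\dot x=f(x,u)$, with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. The following assumption holds throughout.

**Assumption 2.1.** The function $f$ is locally bounded. It is locally Lipschitz in $x$, uniformly for $u$ in bounded sets.

We call the plant $C^1$ if, in addition, $\partial f/\partial x$ exists and is continuous in $(x,u)$. We call it *additive* if $f(x,u)=g(x)+Bu$ with $g(0)=0$.

The exact model $F^e(x,u,T)$ is the state reached from $x$ in time $T$ under the constant input $u$. A Runge–Kutta method with real coefficients $a_{ij},b_i$ gives the model
$$Y_i=x+T\sum_{j=1}^Na_{ij}f(Y_j,u),\qquad F^{RK}(x,u,T)=x+T\sum_{i=1}^Nb_if(Y_i,u).$$
The stages are defined as the limit of the fixed-point iteration started at $Y_i=x$. For explicit methods this is the usual definition. All methods are assumed consistent, that is, $\sum_ib_i=1$.

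Put $c_i=\sum_ja_{ij}$. The *degree of precision* is the largest integer $q$ such that
$$\sum_ib_ic_i^j=\frac1{j+1},\qquad j=0,\dots,q.$$
It is finite, because the quadrature rule is not exact for $\prod_i(\tau-c_i)^2$. A method has order at least two exactly when $q\ge1$. Euler's method has $q=0$, Heun's has $q=1$, and the classical fourth-order method has $q=3$. The quadrature defect of a continuous function $g$ is
$$D_g(x,v)=\int_0^1g(x+\tau v)\,d\tau-\sum_ib_i\,g(x+c_iv).$$

A *control law* is any function $U:\mathbb R^n\times(0,\infty)\to\mathbb R^m$. It acts on the measurement $y_k=x_k+e_k$ and on the current period. The closed loop $(U,F)$ is
$$x_{k+1}=F\big(x_k,U(x_k+e_k,T_k),T_k\big).$$

### 2.3. Definitions and stability properties

**Definition 2.2.** A law $U$ is

1. *bounded* if, for every $R>0$, it is bounded on $\{|y|\le R\}\times(0,T_R)$ for some $T_R>0$;
2. *period-independent* if it is bounded and does not depend on $T$;
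3. *impulse-bounded* if the function $TU(y,T)$ is bounded in the sense of item 1.

Item 1 corresponds to Assumption 2.3 of VCH.

**Definition 2.3.** The loop $(U,F)$ is *semiglobally exponentially ISS under varying sampling rate* (SE-ISS-VSR) if there are $K\ge1$, $\lambda>0$ and $\gamma\in\mathcal K_\infty$ with the following property. For all $M,E>0$ there is $T^\star(M,E)>0$ such that, whenever $|x_0|\le M$, $\sup_i|e_i|\le E$ and $\{T_i\}\in\Phi(T^\star)$, the solution exists and satisfies
$$|x_k|\le K\mathrm e^{-\lambda t_k}|x_0|+\gamma(\varepsilon_k),\qquad k\ge0.\tag{1}$$
The loop has *property (S)* if, moreover, $\gamma$ can be chosen *locally linear*, meaning that $\limsup_{s\to0}\gamma(s)/s<\infty$.

A locally linear gain has a linear upper bound on every bounded interval.

**Definition 2.4.** Fix a plant and a method.

1. The method is *faithful* for a class of laws if, for each $U$ in the class, $(U,F^{RK})$ has (S) if and only if $(U,F^e)$ has (S).
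2. The loop $(U,F^e)$ has *persistent cycles* if there is a bounded set with the following property. For every $T^\star>0$, the set contains a nonzero 2-periodic solution with $e\equiv0$ and with a 2-periodic sequence $\{T_i\}\in\Phi(T^\star)$.
3. A law is *misleading* if $(U,F^{RK})$ has (S) and $(U,F^e)$ has persistent cycles.

Persistent cycles rule out (1), and also every nonexponential version of (1).

## 3. Main results

### 3.1. Transfer of stability without regularity of the control law

The consistency properties of VCH compare two loops driven by the same *error*. The law is then evaluated at two different points, so its regularity matters. We compare loops driven by the same *measurement*.

**Definition 3.1.** The loop $(U,F^a)$ is *measurement-consistent* with $(U,F^b)$ if, for every $R>0$, there are $L,T_R>0$ and a modulus $\rho$ such that both models below are defined and
$$|F^b(x,u,T)-F^a(z,u,T)|\le(1+LT)|x-z|+T\rho(T)(|z|+|y|)\tag{2}$$
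whenever $|x|,|z|,|y|\le R$, $0<T<T_R$ and $u=U(y,T)$.

**Theorem 3.2.** *If $(U,F^a)$ has (S) and is measurement-consistent with $(U,F^b)$, then $(U,F^b)$ has (S).*

The proof is in Appendix A.

### 3.2. Runge–Kutta models and bounded laws

To verify (2) we use the following open-loop estimates, proved in Appendix B.

**Lemma 3.3.** *Let $F$ be either $F^e$ or $F^{RK}$. For each $R>0$ there are $L,T_R>0$ such that the following hold for $0<T<T_R$.*

*(a) If $|x|,|z|,|u|\le R$, then $F$ is defined and*
$$|F(x,u,T)-F(z,u,T)-(x-z)|\le LT|x-z|,\tag{3}$$
$$|F(x,u,T)-x-Tf(x,u)|\le LT^2|f(x,u)|.\tag{4}$$
*If also the plant is $C^1$ and $q\ge1$, there is a modulus $\rho$, depending on $R$, with*
$$|F^e(x,u,T)-F^{RK}(x,u,T)|\le T^2\rho(T)|f(x,u)|.\tag{5}$$

*(b) Let the plant be additive and put $v=TBu$. If $|x|,|z|,|v|\le R$, then $F$ is defined, (3) holds, and*
$$|F(x,u,T)-x-v|\le LT(|x|+|v|),\tag{6}$$
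$$|F^e(x,u,T)-F^{RK}(x,u,T)-TD_g(x,v)|\le LT^2(|x|+|v|).\tag{7}$$

For $F=F^e$, estimate (4) is Lemma 3.8 of VCH. We can now state the first order condition.

**Theorem 3.4.** *Consider a consistent Runge–Kutta method.*

1. *For every plant satisfying Assumption 2.1, the method is faithful for period-independent laws.*
2. *If its order is at least two, then for every $C^1$ plant it is faithful for bounded laws.*
3. *If its order is one, then some linear plant on $\mathbb R^2$ admits a bounded misleading law of class $C^\infty$. As $T\to0$, this law converges locally uniformly to a stabilizing linear feedback.*
4. *Whatever its order, some globally Lipschitz plant on $\mathbb R^2$ admits a bounded, continuous misleading law.*

*Proof of items 1 and 2.* Let $F^a,F^b$ be the exact and Runge–Kutta models in either order, and suppose that $(U,F^a)$ has (S). Fix $R$, let $|z|,|y|\le R$, and put $u=U(y,T)$. Apply (1) with $k=1$, initial state $z$ and error $y-z$. For all small $T$ this gives
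$$|F^a(z,u,T)-z|\le(K+1)|z|+\gamma(|y-z|)\le C(|z|+|y|),\tag{8}$$
where $C$ is independent of $z$, $y$ and $T$.

Since $U$ is bounded, Lemma 3.3(a) applies with a larger radius. When $LT\le1/2$, estimates (4) and (8) yield
$$T|f(z,u)|\le2C(|z|+|y|).\tag{9}$$

If $U$ is period-independent, use (9) at one fixed small period $T_0$. By (4), for all small $T$,
$$|F^e(z,u,T)-F^{RK}(z,u,T)|\le2LT^2|f(z,u)|\le\frac{4LC}{T_0}\,T^2(|z|+|y|).$$
In the setting of item 2, estimates (5) and (9) bound the same difference by $2CT\rho(T)(|z|+|y|)$.

In both cases, adding (3) for $F^b$ gives (2), and Theorem 3.2 applies. ∎

Estimate (9) explains the threshold. Within distance $O(T)$ of the origin, a bounded law can move the state by an amount comparable to $|x|$ in one step. A first-order model then makes an error of size $T|x|$, which is as large as the decay required in that step.

The counterexamples exploit this effect in the plant
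$$\dot\xi=u_1+u_3\,w(\zeta),\qquad\dot\zeta=u_2,\tag{10}$$
with state $x=(\xi,\zeta)$, measurement $y=(y_1,y_2)$, and $w$ globally Lipschitz.

**Lemma 3.5.** *Let $U_2,U_3$ be functions of $(y,T)$. Suppose there is $C$ such that, at each $(y,T)$ with $T<1$, we have $|U_3|\le C$ and*
$$U_2=-y_2\qquad\text{or}\qquad|y_2|+T|U_2|\le C|y_1|.\tag{11}$$
*Define*
$$U_1=-y_1-U_3\sum_ib_i\,w(y_2+c_iTU_2).\tag{12}$$
*Then $(U,F^{RK})$ has (S). The exact loop with $e=0$ is*
$$\xi^+=(1-T)\xi+TU_3\,D_w(\zeta,TU_2),\qquad\zeta^+=\zeta+TU_2.\tag{13}$$

Appendix C proves this lemma and items 3 and 4 of Theorem 3.4.

### 3.3. Impulse-bounded laws

A deadbeat law can move the state a distance of order one in a single period. The model must then integrate the drift correctly along whole segments.

**Theorem 3.6.** *Consider an additive plant $\dot x=g(x)+Bu$ and a consistent method with degree of precision $q$.*

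1. *If $g$ is a polynomial map of degree at most $q$, then the method is faithful for impulse-bounded laws.*
2. *If $\operatorname{rank}B=n$ and $g$ is not such a polynomial, then there is an impulse-bounded misleading law. Its cycles stay at a fixed positive distance from the origin as the periods tend to zero.*

*Proof of item 1.* Let $F^a,F^b$ be as in the previous proof. Estimate (8) did not use boundedness of $U$. The impulse $v=TBU(y,T)$ is bounded, so Lemma 3.3(b) applies. For $LT\le1/2$, estimates (6) and (8) give
$$|v|\le(2C+1)(|z|+|y|).$$
Since $D_g\equiv0$, estimates (7) and (3) imply (2) with $\rho$ linear. Theorem 3.2 completes the proof. ∎

Item 2 is proved in Appendix D. In that case even practical stability is lost.

### 3.4. Necessity of a locally linear gain

For bounded laws, no choice of method allows a gain that is not locally linear.

**Theorem 3.7.** *Consider any consistent method and any $\gamma_0\in\mathcal K_\infty$ with $\limsup_{s\to0}\gamma_0(s)/s=\infty$. For the linear plant*
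$$\dot\xi=\zeta+u_1,\qquad\dot\zeta=\zeta+u_2,$$
*there are a bounded law $U$ and a constant $C$ such that $(U,F^{RK})$ is SE-ISS-VSR with gain $C(s+\gamma_0(s))$, while $(U,F^e)$ has persistent cycles.*

The proof is in Appendix E.

## 4. Example

The cycles above use two alternating periods. We now show that the Euler model can also fail under constant sampling.

Take (10) with $w=\sin$, and set $\operatorname{sgn}0=1$. When $|y_2|\le|y_1|$, let
$$U_2=-\operatorname{sgn}(y_2)\min\{1,|y_1|/T\},\qquad U_3=-4\operatorname{sgn}(y_2).$$
Otherwise let $U_2=-y_2$ and $U_3=0$. Condition (11) holds. Formula (12) gives two designs:
$$U_1^{\rm Euler}=-y_1-U_3\sin y_2,\qquad U_1^{\rm Heun}=-y_1-\frac{U_3}2\big(\sin y_2+\sin(y_2+TU_2)\big).$$
Both laws are bounded and discontinuous, and they differ by $O(T)$. By Lemma 3.5, each gives property (S) on its own design model.

For the Heun design, Theorem 3.4(2) shows that the exact loop has (S). The closed-loop vector field is discontinuous, so Theorem 3.9 of VCH does not apply.

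For the Euler design, fix any constant period $T\le1/2$ and let $e\equiv0$. Suppose that $0<\xi\le T$ and $|\zeta|\le\xi$. Then $TU_2=-\operatorname{sgn}(\zeta)\xi$, so the segment from $\zeta$ to $\zeta^+$ lies in $[-\xi,\xi]$. Hence
$$U_3\,D_{\sin}(\zeta,TU_2)\ge4\cos T\int_0^1\tau\xi\,d\tau\ge\tfrac32\xi.$$
By (13), $\xi^+\ge(1+T/2)\xi\ge|\zeta^+|$. Solutions that start arbitrarily near the origin therefore reach $\xi>T$. The origin of the exact loop is unstable for every such period.

Finally, consider the plant $\dot x=x^3+u$ used in VCH. For impulse-bounded laws, Theorem 3.6 shows that the Euler and Heun methods are not faithful, whereas the classical fourth-order method is.

## 5. Conclusions

For static feedback, exponential ISS with a locally linear gain from measurement errors can replace regularity of the control law when passing from a design model to the plant. The cost is a condition on the model. Consistency is enough for period-independent laws. Order two is the exact requirement for bounded laws over the class of $C^1$ plants. Exact quadrature of the drift is the exact requirement for impulse-bounded laws on fully actuated additive plants.

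We have not determined the corresponding conditions when only constant periods are allowed, nor a necessary condition for individual underactuated plants in Theorem 3.6.

## Appendix A. Proof of Theorem 3.2

Let $K,\lambda,\gamma,T^\star$ describe property (S) of $(U,F^a)$. Define
$$\mathcal T=\lambda^{-1}\ln(4K),\qquad\hat\gamma(s)=\gamma(4s)+s.$$
Given $M,E>0$, put $M'=M+2\hat\gamma(E)$ and $\bar S=M'+E$. Choose $\Gamma$ with $\gamma(s)\le\Gamma s$ on $[0,2\bar S]$, and set
$$C=K+2\Gamma+2,\qquad\eta=\frac1{4(2\Gamma+1)},\qquad R=C\bar S.$$
Take $L,T_R,\rho$ from Definition 3.1. Choose $0<\bar T\le\min\{1,T_R,T^\star(M',2\bar S)\}$ such that
$$2C(\mathcal T+1)\mathrm e^{L(\mathcal T+1)}\rho(\bar T)\le\eta.$$
Let $x_k$ denote a solution of $(U,F^b)$ with periods in $\Phi(\bar T)$ and errors bounded by $E$.

**Claim.** *If $|x_0|\le M'$ and $t_k\le\mathcal T+1$, then $x_k$ exists and*
$$|x_k|\le\big(K\mathrm e^{-\lambda t_k}+\tfrac14\big)|x_0|+\hat\gamma(\varepsilon_k).\tag{A.1}$$

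*Proof of the claim.* Put $S=|x_0|+\varepsilon_k\le\bar S$. Drive $F^a$ with the inputs that are applied to $F^b$:
$$z_0=x_0,\qquad z_{j+1}=F^a\big(z_j,U(y_j,T_j),T_j\big),\qquad y_j=x_j+e_j.$$
Then $z$ is a solution of $(U,F^a)$ with errors $\tilde e_j=e_j+x_j-z_j$.

We show by induction that $\delta_j=|x_j-z_j|\le\eta S$ for $j\le k$. Suppose this holds for $j\le i$, where $i<k$. For these $j$ we have $|\tilde e_j|\le\varepsilon_k+\eta S\le2S$. Estimate (1) gives $|z_j|\le(K+2\Gamma)S$. Hence $|x_j|,|y_j|,|z_j|\le CS\le R$. By (2), the next states exist and
$$\delta_{j+1}\le(1+LT_j)\delta_j+2CS\,T_j\rho(\bar T),\qquad j\le i.$$
Since $\delta_0=0$, it follows that $\delta_{i+1}\le2CS\,t_{i+1}\mathrm e^{Lt_{i+1}}\rho(\bar T)\le\eta S$. This completes the induction.

Applying (1) to $z_k$ now gives
$$|x_k|\le K\mathrm e^{-\lambda t_k}|x_0|+\gamma(2\varepsilon_k+\eta|x_0|)+\eta|x_0|+\varepsilon_k.$$
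The second term is at most $\gamma(4\varepsilon_k)+2\Gamma\eta|x_0|$. The choice of $\eta$ gives (A.1). ∘

Let $k_0=0$, and let $k_{j+1}$ be the first index with $t_{k_{j+1}}-t_{k_j}\ge\mathcal T$, or $\infty$ if there is none. Each resulting window lasts at most $\mathcal T+1$. At the end of a finite window, the coefficient in (A.1) is at most $1/2$. By induction,
$$|x_{k_j}|\le2^{-j}|x_0|+2\hat\gamma(\varepsilon_{k_j})\le M'$$
whenever $|x_0|\le M$ and $k_j<\infty$.

For $k_j\le k<k_{j+1}$ we have $t_k\le(j+1)(\mathcal T+1)$. One more application of (A.1) yields
$$|x_k|\le(2K+1)\,2^{-t_k/(\mathcal T+1)}|x_0|+(2K+2)\hat\gamma(\varepsilon_k).$$
The constants and the gain in this bound do not depend on $M$ or $E$, and $\hat\gamma$ is locally linear. ∎

## Appendix B. Proof of Lemma 3.3

We treat both models together. For $F^{RK}$, let $(\mathcal AY)_i=\sum_ja_{ij}Y_j$ and $\mathcal BY=\sum_ib_iY_i$. For $F^e$, let $Y$ be a continuous function on $[0,1]$, and put $(\mathcal AY)(\tau)=\int_0^\tau Y$ and $\mathcal BY=\int_0^1Y$. Use the supremum norm, let $\Lambda\ge1$ bound all four operators, and write $c=\mathcal A1$.

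In part (a), put $h=f(\cdot,u)$ and $v=0$. In part (b), put $h=g$ and $v=TBu$. With $Y^0=x+cv$, each model takes the form
$$Y=Y^0+T\mathcal Ah(Y),\qquad F=x+v+T\mathcal Bh(Y).\tag{B.1}$$

Let $\ell$ bound both $|h|$ and the Lipschitz constant of $h$ on the ball of radius $(1+\Lambda)R+1$. In part (a), take $\ell$ uniform over $|u|\le R$. Suppose that $\Lambda\ell T\le1/2$. The map $Y\mapsto Y^0+T\mathcal Ah(Y)$ is then a $\frac12$-contraction of $\{\|Y-Y^0\|\le1\}$, and it sends the constant $x$ into this set. So $F$ is defined.

The solutions $Y,Z$ for initial states $x,z$ satisfy $\|Y-Z\|\le2|x-z|$, which gives (3). Also
$$\|h(Y)\|\le\|h(Y^0)\|+\ell\Lambda T\|h(Y)\|,$$
so $\|h(Y)\|\le2\|h(Y^0)\|$. Therefore
$$\|Y-Y^0\|\le2\Lambda T\|h(Y^0)\|,\qquad|F-x-v-T\mathcal Bh(Y^0)|\le2\Lambda^2\ell T^2\|h(Y^0)\|.\tag{B.2}$$
In part (a), $h(Y^0)=f(x,u)$, and (4) follows. In part (b), $\|h(Y^0)\|\le\ell(|x|+\Lambda|v|)$ because $g(0)=0$. This gives (6). Subtracting the expansions of the two models gives (7).

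For (5), write $f_0=f(x,u)$ and $J=\frac{\partial f}{\partial x}(x,u)$. Let $\omega$ be a modulus of continuity of $\partial f/\partial x$ on the compact set under consideration. By (B.1) and (B.2),
$$Y-x=Tcf_0+O(T^2|f_0|),\qquad h(Y)=f_0+J(Y-x)+O\big(\omega(2\Lambda\ell T)\,T|f_0|\big).$$
Consequently
$$F=x+Tf_0+T^2(\mathcal Bc)Jf_0+O\big(T^2(T+\omega(2\Lambda\ell T))|f_0|\big),$$
with uniform constants. If $q\ge1$, then $\mathcal Bc=1/2$ for both models, and (5) follows. ∎

## Appendix C. Proof of Lemma 3.5 and of Theorem 3.4, items 3 and 4

*Proof of Lemma 3.5.* The Runge–Kutta model of (10) is defined everywhere and reads
$$\xi^+=\xi+Tu_1+Tu_3\sum_ib_i\,w(\zeta+c_iTu_2),\qquad\zeta^+=\zeta+Tu_2.$$
The exact model has the corresponding integral in place of the sum. This proves (13).

Let $T<1$. In the Runge–Kutta loop, (12) and the Lipschitz property of $w$ give $|\xi^+|\le(1-T)|\xi|+C_1T|e|$ for a constant $C_1$. Hence
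$$|\xi_k|\le\mathrm e^{-t_k}|\xi_0|+C_1\varepsilon_k.$$
By (11), every step satisfies one of
$$|\zeta^+|\le(1-T)|\zeta|+T|e|,\qquad|\zeta^+|\le C|\xi|+(C+1)|e|.$$
If the first holds at all steps before $k$, then $|\zeta_k|\le\mathrm e^{-t_k}|\zeta_0|+\varepsilon_k$. Otherwise, let $j<k$ be the last step at which it fails. Since $T_j<1$,
$$|\zeta_k|\le\mathrm e^{-(t_k-t_{j+1})}\big(C|\xi_j|+(C+1)\varepsilon_k\big)+\varepsilon_k\le3C\mathrm e^{-t_k}|\xi_0|+(CC_1+C+2)\varepsilon_k.\tag{C.1}$$
This proves (S), with $T^\star=1$ and a linear gain. ∎

*Proof of items 3 and 4.* We fix $u_3\equiv1$ and regard (10) as a plant with two inputs.

**Choice of $w$.** We need a positively homogeneous $w$ and a number $\sigma\in(0,1)$ such that
$$D_1:=D_w(-\sigma,1)>0.$$
For item 3, take $w(\zeta)=\pm\zeta$. Then $D_1=\pm(\frac12-\sum_ib_ic_i)$, which is positive for one choice of sign.

For item 4, take $w(\zeta)=\pm|\zeta|$. Then
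$$D_1=\pm\Big(\sigma^2-\sigma+\tfrac12-\sum_ib_i|c_i-\sigma|\Big).$$
The sum is piecewise affine in $\sigma$, so the bracket cannot vanish on all of $(0,1)$. Choose $\sigma$ and the sign accordingly.

**The cycles.** Put $D_2=D_w(1-\sigma,-1)$, and fix $\theta\in(0,1)$ with $D_1+\theta D_2>0$. For small $h>0$, define
$$\alpha_h=\frac{(1-\theta h)D_1+\theta D_2}{1+\theta-\theta h},\qquad\alpha_h'=(1-h)\alpha_h+hD_1.$$
Then $\alpha_h=(1-\theta h)\alpha'_h+\theta hD_2$, and both numbers have the same positive limit as $h\to0$. Let
$$P_h=h^2(\alpha_h,-\sigma),\qquad P'_h=h^2(\alpha'_h,1-\sigma).$$
Suppose that
$$U_2(P_h,h)=h,\qquad U_2(P'_h,\theta h)=-h/\theta.\tag{C.2}$$
By (13) and homogeneity, the exact loop maps $P_h$ to $P'_h$ with period $h$. It maps $P_h'$ back to $P_h$ with period $\theta h$.

**The law.** We impose (C.2) for $h=2^{-j}$, with $j$ large. The points in (C.2) are distinct and have no accumulation point in $\mathbb R^2\times(0,\infty)$. Choose pairwise disjoint neighborhoods of them on which $|y_2|\le2h^2$ and on which $y_1$ and $T$ stay within a factor of two of their central values.

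Starting from $-y_2$, add in each neighborhood a compactly supported smooth bump of height $O(h)$ so that (C.2) holds. The resulting $U_2$ is smooth, and $U_2+y_2=O(T)$ uniformly. On each support,
$$|y_2|+T|U_2|=O(h^2)=O(|y_1|),$$
with constants independent of $h$. Thus (11) holds.

Define $U_1$ by (12). The law is bounded and continuous, and by Lemma 3.5 it is misleading. In item 3 it is smooth and converges locally uniformly to $(-y_1-w(y_2),-y_2)$. This linear feedback gives $\dot x=-x$. ∎

## Appendix D. Proof of Theorem 3.6, item 2

**Step 1: a segment with nonzero defect.** We use the classical mollification argument for functional equations of Fréchet type. Suppose that $D_g\equiv0$. Then $D_{\tilde g}\equiv0$ for every mollification $\tilde g$ of $g$. Differentiating $s\mapsto D_{\tilde g}(x,sv)$ at zero $q+1$ times gives
$$\Big(\frac1{q+2}-\sum_ib_ic_i^{q+1}\Big)\partial_v^{q+1}\tilde g(x)=0\qquad\text{for all }x,v.$$
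The bracket is nonzero, so $\tilde g$ is a polynomial of degree at most $q$. The same then holds for the locally uniform limit $g$, contrary to the hypothesis.

By continuity, there are distinct nonzero points $p,p'$ with $d:=D_g(p,p'-p)\ne0$.

**Step 2: the law.** We insert cycles of the exact model into a stabilizing law, in the spirit of the examples of Nešić et al. (1999). Since $B$ has a right inverse, we may prescribe the impulse $v=TBu$, and we write $F(x,v,T)$.

For $j\ge j_0$, put $h_j=2^{-j}$ and $p'_j=p'+h_jd/2$. If $j_0$ is large, there are impulses $v_j,v'_j$ such that
$$F^e(p,v_j,h_j)=p'_j,\qquad F^e(p'_j,v'_j,h_j^2)=p.$$
Indeed, by (6), the continuous map $v\mapsto v+p'_j-F^e(p,v,h_j)$ sends the closed unit ball about $p'-p$ into itself. Brouwer's theorem gives $v_j$, and (6) gives $v_j=p'-p+O(h_j)$. The same argument gives $v'_j=p-p'+O(h_j)$.

Let the law apply $v_j$ at $(y,T)=(p,h_j)$ and $v'_j$ at $(y,T)=(p'_j,h_j^2)$. Call these steps *special*. At all other, *ordinary*, steps, let it apply $v=-y$. This law is impulse-bounded, and the exact loop has the cycles $p\to p'_j\to p$. It remains to prove (S) for the Runge–Kutta loop.

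**Step 3: runs of special steps are short.** By (7),
$$F^{RK}(p,v_j,h_j)=p'-h_jd/2+O(h_j^2),\qquad F^{RK}(p'_j,v'_j,h_j^2)=p+O(h_j^2).$$
Write $(o,o^+)=(p,p')$ for the first kind of special step and $(o,o^+)=(p',p)$ for the second. Since $x=y-e$, estimate (3) shows that, for $|e|\le1$, both kinds satisfy
$$x^+-o^+=x-o-h_jd/2+r,\qquad r=O(h_j|e|+h_j^2).$$

Choose $0<\mu\le\frac18\min\{1,|p|,|p'|,|p-p'|\}$ small and $j_0$ large, so that $h_{j_0}|d|\le\mu$ and $|r|\le h_j|d|/4$ whenever $|e|\le\mu$. These choices do not involve $M$ or $E$.

For such errors, a special step has $|x-o|\le2\mu$ and $|x^+-o^+|\le3\mu$. Since $5\mu<|p-p'|$, consecutive special steps alternate in kind. Each lasts at most $h_j$ and lowers the component of $x-o$ along $d$ by at least $h_j|d|/4$. A run of consecutive special steps therefore lasts at most $\mathcal T=24\mu/|d|$.

**Step 4: the ISS estimate.** Put $A=\max\{|p|,|p'|\}+\mu$. Given $M,E$, put $R=M+A+2E$. By (3) and (6), there is $T^\star\le1/2$ such that, for $|x|\le R$, $|e|\le E$ and $T<T^\star$,
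$$|x^+|\le A+2|e|\quad\text{at special steps},$$
$$|x^+|\le\min\{|x|/2,\mu\}+2|e|\quad\text{at ordinary steps}.$$
In particular, solutions exist and remain in the ball of radius $R$.

Fix $k\ge1$. If $\varepsilon_k>\mu$, then $|x_k|\le(A/\mu+2)\varepsilon_k$.

Suppose instead that $\varepsilon_k\le\mu$. After an ordinary step, the next measurement has norm at most $4\mu$ and cannot trigger a special step. The first $k$ steps thus consist of $\kappa\ge0$ special steps followed by ordinary ones, and $t_\kappa\le\mathcal T$.

If $\kappa\ge1$, then $|x_0|\ge6\mu$ and $|x_\kappa|\le3A$. In all cases, therefore, $|x_\kappa|\le(A/\mu)|x_0|$. Since all periods are below $\ln2$,
$$|x_k|\le2^{-(k-\kappa)}|x_\kappa|+4\varepsilon_k\le(A/\mu)\,\mathrm e^{\mathcal T}\mathrm e^{-t_k}|x_0|+4\varepsilon_k.$$
The two cases give (1) with a linear gain and with constants independent of $M$ and $E$. ∎

## Appendix E. Proof of Theorem 3.7

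**Step 1: the two models.** Write the plant as $\dot x=Ax+u$, where $A=\begin{pmatrix}0&1\\0&1\end{pmatrix}$ satisfies $A^2=A$. For small $T$,
$$F^{RK}=x+T\varphi(TA)(Ax+u),\qquad F^e=x+T\psi(TA)(Ax+u).$$
Here $\varphi$ is rational with $\varphi(0)=1$, and $\psi(s)=(\mathrm e^s-1)/s$.

Put $\nu=1-\varphi/\psi$. Since $A^2=A$, we have $\varphi(TA)\psi(TA)^{-1}=I-\nu(T)A$. Thus an input produces the exact displacement $X$ if and only if it produces the model displacement $(I-\nu(T)A)X$.

The function $\nu$ is analytic at zero and vanishes there. It is not identically zero, because $\psi$ is not rational. Choose $T_0\le1$ so that, on $(0,T_0)$, the formulas above hold, $\nu$ has a constant sign $\varsigma=\pm1$, $|\nu|\le1$ and $|\varphi-1|\le1/4$.

Given a function $\Delta(y,T)$, use the law
$$U=-Ay+T^{-1}\varphi(TA)^{-1}\Delta(y,T)$$
for $T<T_0$, and $U=0$ otherwise. Since $\varphi(TA)A=\varphi(T)A$ has norm at most $2$, the Runge–Kutta loop satisfies
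$$|x^+-x-\Delta(y,T)|\le2T|e|.\tag{E.1}$$

**Step 2: the law.** For $j\ge1$, put $h_j=2^{-j}T_0$. Choose $h'_j\in(0,h_j)$ with $\nu(h'_j)=\nu(h_j)/3$. Next choose a strictly decreasing sequence $r_j\in(0,h'_j]$ such that
$$r_j\le\gamma_0(\delta_j/8),\qquad\text{where }\delta_j=r_j|\nu(h_j)|/3\le r_j/3.$$
This is possible because the ratio $\delta_j/r_j$ is already fixed and $\limsup_{s\to0}\gamma_0(s)/s=\infty$.

Let $P_j=(r_j,0)$ and $X_j=(2\delta_j,\varsigma r_j)$. Define *special steps of index $j$* by
$$\Delta(P_j,h_j)=(I-\nu(h_j)A)X_j,\qquad\Delta(P_j+X_j,h'_j)=-(I-\nu(h'_j)A)X_j.$$
At all other, *ordinary*, steps, put $\Delta=-Ty$.

Both special values have first component $-\delta_j$ and norm at most $3r_j$. Since $r_j\le h_j'$, the law is bounded. The exact loop has the cycles $P_j\to P_j+X_j\to P_j$.

**Step 3: the ISS estimate.** Consider the Runge–Kutta loop with periods below $T_0$. Fix $k$, write $\varepsilon=\varepsilon_k$, and consider only steps before $k$. By (E.1), a special step of index $j$ gives
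$$|x^+|\le6r_j+3\varepsilon.\tag{E.2}$$
Call such a step *noisy* if $\delta_j<8\varepsilon$. In that case $|x^+|\le6\gamma_0(\varepsilon)+3\varepsilon$. We may restart after the last noisy step. It therefore suffices to prove
$$|x_k|\le C\mathrm e^{-t_k}|x_0|+C\varepsilon\tag{E.3}$$
when the errors are bounded by $\varepsilon$ and no step is noisy.

Let $W=\max\{|\xi|-3\varepsilon,0\}$. At ordinary steps, $|x^+-(1-T)x|\le3T\varepsilon$, so $W^+\le(1-T)W$. At a special step of index $j$ we have $\varepsilon\le\delta_j/8$, and hence
$$r_j-\tfrac18\delta_j\le\xi\le r_j+\tfrac{17}8\delta_j,\qquad3\varepsilon\le\xi^+\le\xi-\tfrac34\delta_j.$$

Thus $W$ never increases. Each step of index $j$ lowers $W$ by at least $3\delta_j/4$, and it can start only when $W$ lies in a fixed interval of length $9\delta_j/4$. There are therefore at most four steps of each index. All special steps together last at most $4\sum_jh_j\le4$. It follows that
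$$|\xi_i|\le\mathrm e^{4}\mathrm e^{-t_i}|\xi_0|+3\varepsilon,\qquad i\le k.$$

Finally, ordinary steps give $|\zeta^+|\le(1-T)|\zeta|+3T\varepsilon$. By (E.2), special steps give $|\zeta^+|\le7|\xi|+3\varepsilon$. Arguing from the last special step, as in (C.1), proves (E.3). ∎
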